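# The Kadec Constant of the Cube in High Dimensions Is Neither (log 2)/n nor π/(4n)

Claude

*Autonomous unpublished manuscript*

Candès's construction of ridgelet frames rests on a sampling lemma: a function bandlimited to $[-1,1]^n$ is stably determined by its values on $\pi\mathbf Z^n$, even if the lattice points are moved independently by at most $d<(\log 2)/n$ in each coordinate. Ridge functions show that the radius cannot exceed $\pi/(4n)$, which is Kadec's sharp value when $n=1$. We prove that neither bound is asymptotically correct. We obtain

- for all sufficiently large $n$, a perturbation of size at most $(\pi/4-\eta)/n$ that destroys the lower frame bound;
- for all $n\ge3$, frame bounds with dimension-free ratio for every perturbation of size at most $\log(2+\eta')/n$.

Here $\eta,\eta'>0$ are absolute constants, whose values we do not compute. Both proofs use plurisubharmonic functions.

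## 1. INTRODUCTION

Let $Q=[-1,1]^n$, and let $PW_n$ be the space of functions in $L^2(\mathbf R^n)$ with Fourier transform supported in $Q$. We study the sampling inequality

$$A\|F\|_2^2\le\sum_{m\in\mathbf Z^n}|F(\lambda_m)|^2,\qquad F\in PW_n, \tag{1}$$

for real points with $\|\lambda_m-\pi m\|_\infty\le d$. The reverse inequality always holds with some constant. The *Kadec constant* $\kappa_n$ is the supremum of the $d$ for which every such sequence satisfies (1) with some $A>0$.

Duffin and Eachus [9] proved $\kappa_1\ge\log2$, and the work of Kadec [12] and Levinson [14] gives $\kappa_1=\pi/4$. Candès [7, Lemma 3] proved $\kappa_n\ge(\log2)/n$. He derived from this the irregular sampling theorem behind his frames of ridgelets, and this radius fixes their coarsest scale. He also asked for quantitative refinements of his estimates [7, Section 4.1].

The leading constant $\log2$ appears not to have been improved since. Sun and Zhou [18] extended Kadec's method to several variables. Bailey [3], who also obtained $(\log 2)/n$, showed that their radius is $(\log2)/n+O(n^{-2})$. Statements that Kadec's radius is valid in every dimension concern product sequences only; see [13, Remark 10]. Recent results for other spectra on the line are in [1, 2].

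There is a natural competitor to $\log 2$. Moving every coordinate by $d$ moves the argument of a ridge function $G(x_1+\dots+x_n)$ by $nd$. This gives $n\kappa_n\le\pi/4$, and the same device shows that

$$\kappa_\infty=\lim_{n\to\infty}n\kappa_n=\inf_n n\kappa_n$$

exists (Section 2). One might expect ridge functions to be extremal, so that Kadec's theorem would become $\kappa_n=\pi/(4n)$. We show instead that

$$\log2<\kappa_\infty<\pi/4. \tag{2}$$

### 1.1. An Unstable Perturbation

The upper bound is our main result (Theorem 1). In high dimensions, some perturbations smaller than $\pi/(4n)$ by a fixed factor already destroy (1). In particular, the radius in Candès's lemma cannot be enlarged by the factor $\pi/(4\log2)\approx1.133$ that is available on the line.

### 1.2. A Larger Radius of Stability

The radius can nevertheless be enlarged by a fixed factor (Theorem 2). The value $\log2$ comes from estimating a Taylor series term by term. We show that the terms of degrees one, two, and three cannot all be nearly extremal.

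### 1.3. Innovations

Several of our tools are classical. Subharmonic functions give sharp inequalities for the Hilbert transform [15]. Martingales can be embedded in Fourier series by means of rapidly increasing frequencies [5]. Iterated analytic discs produce plurisubharmonic envelopes [6, 10].

What is new is the way stability up to $\pi/4$ is brought to a contradiction. It would produce a nonzero function that is plurisubharmonic along certain subspaces and vanishes on an explicit open cone. We show that such a function is bounded, hence constant, on a family of hyperbolas. These hyperbolas connect almost every point near the origin to the cone.

## 2. STABLE BOXES AND COERCIVE GAUGES

For $\alpha\in(0,\infty)^n$, put $R_\alpha=\prod_j[-\alpha_j,\alpha_j]$ and $|\alpha|=\sum_j\alpha_j$. We use the Plancherel–Pólya inequality [16] in the form

$$\sum_m\max_{\delta\in R_\alpha}|F(\pi m+\delta)|^2\le C_\alpha\|F\|_2^2,\qquad F\in PW_n. \tag{3}$$

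DEFINITION 1. The box $\alpha$ is *stable* if every sequence $\lambda_m\in\pi m+R_\alpha$ satisfies (1) with some $A>0$.

LEMMA 1. (i) *The box $\alpha$ is stable if and only if, for some $C$,*

$$\|F\|_2^2\le C\sum_m\min_{\delta\in R_\alpha}|F(\pi m+\delta)|^2,\qquad F\in PW_n. \tag{4}$$

(ii) *If $\alpha$ is stable and $I_1,\dots,I_k$ is a partition of $\{1,\dots,n\}$, then the box $(\sum_{j\in I_i}\alpha_j)_{i\le k}$ is stable.*

The results of this section are proved in the Appendix. Part (ii) gives $\kappa_k\ge\lfloor n/k\rfloor\kappa_n$, which implies both $n\kappa_n\le\pi/4$ and the existence of $\kappa_\infty$.

We next describe functions whose spectrum is near the vertices $\mathbf S_n=\{-1,1\}^n$ of $Q$. Let $E=\bigoplus_{\sigma\in\mathbf S_n}E_\sigma$ be an orthogonal sum of nonzero finite-dimensional complex Hilbert spaces. The basic example is $\mathbf C^{\mathbf S_n}$, with basis $(e_\sigma)$. Tori carry probability measure.

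DEFINITION 2. A trigonometric polynomial $u=(u_\sigma):\mathbf T^D\to E$ is *admissible* if there are $\ell_1,\dots,\ell_n\in\mathbf R^D$ such that $\sigma_j\langle k,\ell_j\rangle>0$ for all $\sigma$, all $j$, and every frequency $k$ of $u_\sigma$.

A *gauge* is an upper semicontinuous function $M:E\to[0,\infty)$ with $M(tz)=t^2M(z)$ for $t\ge0$. It is *coercive* if $\int|u|^2\le C\int M(u)$ for all $D$ and all admissible $u$, with one constant $C$.

A coercive gauge is not identically zero. For $z\in\mathbf C^{\mathbf S_n}$, write $p_z(\delta)=\sum_\sigma z_\sigma e^{i\langle\sigma,\delta\rangle}$.

PROPOSITION 1. *If $\alpha$ is stable, then $\min_{\delta\in R_\alpha}|p_z(\delta)|^2$ is a coercive gauge.*

PROPOSITION 2 (Removing a Coordinate). *Let $n\ge2$, let $M$ be a coercive gauge, and put $U_\pm z=(e^{\pm i\pi\sigma_n/4}z_\sigma)_\sigma$. Then $M(U_+z)+M(U_-z)$ is coercive for the coarser decomposition of $E$ indexed by $(\sigma_1,\dots,\sigma_{n-1})$.*

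A *leaf* is an affine subspace $z+E_\sigma+E_{-\sigma}$, with the usual complex structure on $E_\sigma$ and the conjugate structure on $E_{-\sigma}$. A gauge is *leafwise psh* if it is plurisubharmonic on every leaf.

PROPOSITION 3 (Envelope). *Every coercive gauge majorizes a coercive, leafwise psh gauge.*

## 3. INSTABILITY BELOW π/4

### 3.1. Main Result

THEOREM 1. *There are $\eta>0$ and $n_0$ such that, for each $n\ge n_0$, some sequence with $\|\lambda_m-\pi m\|_\infty\le(\pi/4-\eta)/n$ fails* (1) *for every $A>0$.*

The proof is organized around one open cone. Suppose $|\alpha|=\pi/4$. For $\omega,\tau\in\mathbf S_n$, set

$$\theta_{\omega\tau}=\frac\pi4-\sum_j\alpha_j\omega_j\tau_j=2\sum_{j:\,\omega_j\ne\tau_j}\alpha_j\in[0,\pi/2],$$

$$q_\omega(z)=\sum_\tau z_\tau\cos\theta_{\omega\tau},\qquad r_\omega(z)=\sum_\tau z_\tau\sin\theta_{\omega\tau},$$

and define

$$\mathcal N_\alpha=\{z\in\mathbf C^{\mathbf S_n}:\ \operatorname{Re}\big(q_\omega(z)\overline{r_\omega(z)}\big)<0\text{ for some }\omega\}.$$

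This set is invariant under multiplication by nonzero complex numbers. The coefficient of $z_\omega$ is $1$ in $q_\omega$ and $0$ in $r_\omega$. All other coefficients of $r_\omega$ are positive.

### 3.2. Gauges That Vanish on the Cone

PROPOSITION 4. *Let $\alpha\in(0,\infty)^n$ with $|\alpha|=\pi/4$. Suppose that every box $\alpha'$ in dimension $n+1$ with $|\alpha'|<\pi/4$ is stable. Then each compact subset of $\mathcal N_\alpha$ lies in the zero set of a coercive gauge on $\mathbf C^{\mathbf S_n}$.*

*Proof.* For small $s>0$, add a coordinate numbered $0$, and put

$$\alpha_0^s=s-s^2,\qquad \alpha_j^s=(1-4s/\pi)\alpha_j\quad(j\ge1).$$

Since $|\alpha^s|=\pi/4-s^2$, this box is stable. Apply Proposition 1, and remove coordinate $0$ by Proposition 2. Then restrict to polynomials of the form $\tilde u_{(1,\sigma)}=u_\sigma$, $\tilde u_{(-1,-\sigma)}=\overline{u_\sigma}$, which are admissible when $u$ is. We find that

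$$M_s(z)=\sum_{\varepsilon=\pm1}\ \min_{(\delta_0,\delta)\in R_{\alpha^s}}\big|\operatorname{Re}\big(e^{i(\varepsilon\pi/4+\delta_0)}p_z(\delta)\big)\big|^2$$

is coercive. Let $B_s\le M_s$ be given by Proposition 3.

Let $\mathcal Z$ be the set of points having a neighborhood on which $B_s=0$ for all small $s$. By compactness, it suffices to prove $\mathcal N_\alpha\subset\mathcal Z$.

*Step 1: zeros of $M_s$.* Fix $\omega$. Define $q,r$ like $q_\omega,r_\omega$, but with the angles $\pi/4-\alpha^s_0-\sum_{j\ge1}\alpha_j^s\omega_j\tau_j$. They tend to $q_\omega,r_\omega$ as $s\to0$.

At the two vertices $\pm\varepsilon(\alpha_0^s,(\alpha_j^s\omega_j)_{j\ge1})$, the real part in the definition of $M_s$ takes the values

$$\operatorname{Re}r-\varepsilon\operatorname{Im}q,\qquad \operatorname{Re}q-\varepsilon\operatorname{Im}r. \tag{5}$$

If their product is nonpositive for both $\varepsilon$, then $M_s(z)=0$ by the intermediate value theorem. The product equals $\operatorname{Re}(q\bar r)-\frac\varepsilon2\operatorname{Im}(q^2+r^2)$. Hence $\mathcal Z$ contains every point at which

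$$2\operatorname{Re}(q_\omega\bar r_\omega)+|\operatorname{Im}(q_\omega^2+r_\omega^2)|<0. \tag{6}$$

*Step 2: conics.* Put $\beta=\tan(s^2)$ and $\gamma=\tan(2s-s^2)$. The form $q-\gamma r$ does not involve $z_{-\omega}$, and $r-\beta q$ does not involve $z_\omega$. Thus $q-\gamma r$ and $\overline{r-\beta q}$ are affine holomorphic coordinates on each leaf in the directions $e_\omega,e_{-\omega}$.

For $0\le k<1$, set

$$\beta'=\frac{\beta+k}{1+\beta k},\qquad\gamma'=\frac{\gamma+k}{1+\gamma k},\qquad\mu=\sqrt{\beta'\gamma'}\in(0,1),$$

$$X=\sqrt{\beta'}\,(q+kr),\qquad Y=\sqrt{\gamma'}\,(r+kq),\qquad D_\pm=X\mp i\bar Y.$$

Then $X-\mu Y$ and $Y-\mu X$ are positive multiples of $q-\gamma r$ and $r-\beta q$. Therefore

$$C_\pm=D_\pm\pm i\mu\bar D_\pm=(X-\mu Y)\mp i\,\overline{(Y-\mu X)}$$

are also holomorphic coordinates on the leaf.

If $D_+$ and $D_-$ are both real, then $X$ is real and $Y$ is imaginary, so the first number in (5) is $-k$ times the second. If both are imaginary, the second is $-k$ times the first. In either case $B_s=0$.

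We claim that $B_s(z)=0$ also when

$$\operatorname{Im}X^2=\operatorname{Im}Y^2,\qquad\operatorname{Re}(X\bar Y)<0. \tag{7}$$

Indeed, $D_+D_-=X^2+\bar Y^2$ is then real, and $\operatorname{Im}D_+^2-\operatorname{Im}D_-^2=-4\operatorname{Re}(X\bar Y)>0$. Hence $D_\pm=c_\pm e^{\pm i\psi}$ with $c_\pm$ real and $0<\psi<\pi/2$. The point $\zeta_0=e^{i\psi}+i\mu e^{-i\psi}$ lies in the sector between the rays through $1+i\mu$ and $\mu+i$, whose opening is less than $\pi/2$. The curve

$$C_+=c_+\zeta,\qquad C_-=c_-|\zeta_0|^2/\zeta$$

passes through $z$ at $\zeta=\zeta_0$. On the first ray $D_\pm$ are real, and on the second they are imaginary. Along this curve, $B_s$ is therefore subharmonic, zero on both rays, and $O(|\zeta|^2+|\zeta|^{-2})$. The Phragmén–Lindelöf principle proves the claim.

Now suppose that, at some point,

$$\operatorname{Re}(q_\omega\bar r_\omega)<0,\qquad 0<\operatorname{Im}r_\omega^2/\operatorname{Im}q_\omega^2<1.$$

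Fix a small $k_0>0$. For nearby points, small $s$, and $0\le k\le k_0$, we have $\operatorname{Re}(X\bar Y)<0$, and the ratio $\operatorname{Im}(r+kq)^2/\operatorname{Im}(q+kr)^2$ stays in a compact subset of $(0,1)$. As $s\to0$, the ratio $\beta'/\gamma'$ tends to $0$ at $k=0$ and to $1$ at $k=k_0$. The two ratios therefore agree for some $k$, which gives (7). So the point belongs to $\mathcal Z$.

Replacing $\omega$ by $-\omega$ exchanges $q_\omega$ and $r_\omega$. The conclusion thus also holds when $\operatorname{Im}r_\omega^2/\operatorname{Im}q_\omega^2>1$.

*Step 3: the whole cone.* From now on write $q=q_\omega=q_1+iq_2$ and $r=r_\omega=r_1+ir_2$. Let $\mathcal O$ be the open set where either (6) holds, or $q$ and $-r$ lie in the same open quadrant. Then

$$\mathcal O\setminus\{q^2+\bar r^2=0\}\subset\mathcal Z. \tag{8}$$

By Steps 1 and 2, only the case of a common quadrant with $|q_1q_2|=|r_1r_2|$ needs checking. There the left side of (6) equals $-2(|q_1r_1|^{1/2}-|q_2r_2|^{1/2})^2$. It is negative unless $|q_1|=|r_2|$ and $|q_2|=|r_1|$, in which case $q^2+\bar r^2=0$.

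Let $z$ satisfy $\operatorname{Re}(q\bar r)<0$. Choose arguments $x_0$ of $q$ and $y_0$ of $-r$ with $|x_0-y_0|<\pi/2$. Let $\mathcal L\subset\mathbf R^2$ be the union of the diagonal and the open squares $(j\pi/2,(j+1)\pi/2)^2$, $j\in\mathbf Z$. Any point with $(\arg q,\arg(-r))\in\mathcal L$ lies in $\mathcal O$, because (6) holds at the corners where two squares meet.

The set $\mathcal L$ is polygonally connected, and $(x_0,y_0)$ is interior to the convex hull of finitely many of its points. Take a closed polygon in $\mathcal L$ through these points and $(0,0)$. Traverse it quickly, with suitable pauses at the chosen points. This gives a Lipschitz loop $(x(t),y(t))$ with mean $(x_0,y_0)$.

There are functions $f,g$ in the disc algebra with $\operatorname{Im}f=x$ and $\operatorname{Im}g=-y$ on the circle, and with $e^{f(0)}=q(z)$ and $-e^{g(0)}=\overline{r(z)}$. Since $(q,\bar r)$ are holomorphic coordinates on the leaf, $(e^f,-e^g)$ is an analytic disc centered at $z$ with boundary in $\mathcal O$.

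On this disc, $q^2+\bar r^2$ is holomorphic. It is not identically zero, since the loop passes through $(0,0)$. By (8), a slightly smaller disc has its boundary in $\mathcal Z$. Compactness of that boundary and the maximum principle, applied to small translates of the disc, give $z\in\mathcal Z$. ■

### 3.3. A Finite Configuration

Let $\mathcal N^*\subset\mathbf C^{\mathbf S_3}$ be the cone for $\alpha=(\pi/12,\pi/12,\pi/12)$. Write $\varepsilon^S=\prod_{j\in S}\varepsilon_j$.

PROPOSITION 5. *For some $N$, there is a map $V(\varepsilon)=\sum_{S\subset\{1,\dots,N\}}V_S\,\varepsilon^S$ from $\mathbf S_N$ into $\mathcal N^*$ such that each vector $V_S$ has at most one nonzero coordinate.*

*Proof.* Let $A=(\sin\theta_{\sigma\tau})$ and $\Phi(u)=\langle Au,u\rangle$, so that $r_\sigma(u)=(Au)_\sigma$. The entries of $A$ are $0,\frac12,\frac{\sqrt3}2,1$ at Hamming distances $0,1,2,3$. Its eigenvalues on the characters of $\mathbf S_3$ of degrees $0,1,2,3$ are

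$$\frac{5+3\sqrt3}2,\qquad-\frac{1+\sqrt3}2,\qquad\frac{1-\sqrt3}2,\qquad\frac{3\sqrt3-5}2.$$

Thus $A$ is invertible, and $\Sigma=\{\Phi=1\}$ is a connected manifold, diffeomorphic to $S^3\times\mathbf C^6$.

The last eigenvalue is positive, so a multiple $u^*$ of $(\sigma_1\sigma_2\sigma_3)_\sigma$ lies in $\Sigma$. Moreover $q_\sigma(u^*)=r_{-\sigma}(u^*)=-r_\sigma(u^*)\ne0$, so $u^*\in\mathcal N^*$.

The vector fields $u\mapsto i\,r_\sigma(u)e_\sigma$ are tangent to $\Sigma$, and their flows are

$$u\mapsto u+it\,r_\sigma(u)e_\sigma,\qquad t\in\mathbf R. \tag{9}$$

Chow's theorem [8] says that finitely many such moves join any two points of the connected manifold $\Sigma$, provided the fields and their iterated brackets span every tangent space. We verify this condition.

Identify a Hermitian matrix $H$ with the field $u\mapsto iHAu$. Up to sign, the bracket becomes $\{H,H'\}=i(HAH'-H'AH)$. Our fields correspond to the matrix units $e_{\sigma\sigma}$. Put $P_{\sigma\tau}=e_{\sigma\tau}+e_{\tau\sigma}$ and $P'_{\sigma\tau}=i(e_{\sigma\tau}-e_{\tau\sigma})$. For distinct indices,

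$$\{e_{\sigma\sigma},e_{\tau\tau}\}=A_{\sigma\tau}P'_{\sigma\tau},\qquad\{P'_{\sigma\tau},e_{\rho\rho}\}=A_{\sigma\rho}P_{\tau\rho}-A_{\tau\rho}P_{\sigma\rho}.$$

The off-diagonal entries of $A$ are nonzero, so these matrices and the $e_{\sigma\sigma}$ span all Hermitian $H$ with $\operatorname{tr}(HA)=0$.

Let $u\in\Sigma$ and $v=Au$. If $\operatorname{Re}\langle iHv,w\rangle=0$ for all such $H$, then $i(vw^*-wv^*)$ is a multiple of $A$. Its rank is at most two, so it is zero, and $w\in\mathbf Rv$. The fields therefore span the real orthogonal complement of $v$, which is the tangent space.

Start at $u^0=e_\sigma$, and move to $u^1=e_\sigma+\frac12e_{-\sigma}\in\Sigma$. Continue to $u^*$ by moves (9), omitting those with $r_\sigma(u)=0$. In these moves, replace $it$ by $it+h$ with $h>0$ small. Since $\mathcal N^*$ is open, we obtain a path

$$u^l=u^{l-1}+d_le_{\sigma^l},\qquad\operatorname{Re}\big(d_l\,\overline{r_{\sigma^l}(u^{l-1})}\big)>0\quad(1\le l\le L),\qquad u^L\in\mathcal N^*.$$

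Subtracting $td_le_{\sigma^l}$ from $u^{l-1}$ leaves $r_{\sigma^l}$ unchanged and subtracts $td_l$ from $q_{\sigma^l}$. Hence, for a large integer $m$,

$$u^{l-1}-(2^m-1)d_le_{\sigma^l}\in\mathcal N^*\qquad(1\le l\le L). \tag{10}$$

Divide $N=Lm$ signs into $L$ blocks of length $m$. Let $\chi_l=1-2^m$ if all signs in block $l$ are negative, and $\chi_l=1$ otherwise. Define

$$V=u^0+\sum_{l=1}^L1_{\{\chi_1=\dots=\chi_{l-1}=1\}}\,\chi_l\,d_l\,e_{\sigma^l}.$$

The values of $V$ are $u^L$ and the points (10). Since $\chi_l$ has mean zero, the $l$th term involves only sets $S$ that meet block $l$ and no later block. Each $V_S$ thus comes from a single term. ■

### 3.4. A Liouville Theorem

Take $N$ from Proposition 5 and let $n=3+N$. Let $\alpha$ have three entries $(\pi/4-h)/3$, followed by $N$ entries $h/N$. Write indices as $(\sigma,\rho)\in\mathbf S_3\times\mathbf S_N$. We decompose $E=\mathbf C^{\mathbf S_n}$ according to $\sigma$ alone, and leaves now refer to this decomposition.

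For $\varepsilon\in\mathbf S_N$, put

$$W_\rho(\varepsilon)=e^{i\pi\langle\rho,\varepsilon\rangle/4},\qquad z[\varepsilon]=\big(z_{\sigma,\rho}W_\rho(\varepsilon)\big)_{\sigma,\rho},$$

and consider the open cone

$$\widetilde{\mathcal N}=\{z:\ z[\varepsilon]\in\mathcal N_\alpha\text{ for all }\varepsilon\}.$$

If $S=\{j:\rho_j=-1\}$, then $W_\rho=(-i)^{|S|}\varepsilon^SW_{\mathbf 1}$. Define $g_{\sigma,\rho}=i^{|S|}(V_S)_\sigma$. Then $\sum_\rho g[\varepsilon]_{\sigma,\rho}=W_{\mathbf 1}(\varepsilon)V(\varepsilon)_\sigma$. At $h=0$ the forms $q_\omega,r_\omega$ depend only on these sums. We can therefore fix $h>0$ so small that

$$g\in\widetilde{\mathcal N},\quad\text{and for each }\rho\text{ at most one }g_{\sigma,\rho}\text{ is nonzero.} \tag{11}$$

PROPOSITION 6. *A leafwise psh gauge $B$ on $E$ that vanishes on $\widetilde{\mathcal N}$ is identically zero.*

For $\omega=(\sigma,\rho)$, let

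$$b_\omega(z)=\sum_{\tau\in\mathbf S_3}z_{\tau,\rho}\sin\theta_{\omega,(\tau,\rho)}.$$

Here $z_\omega$ has coefficient zero, and $z_{-\sigma,\rho}$ has coefficient $a=\cos2h>0$. The proposition rests on the following bound.

LEMMA 2. *For each $\omega$ and $K$, such a gauge $B$ is bounded on the set*

$$\{z:\ |z-z_\omega e_\omega|\le K,\ \ |z_\omega|\,|b_\omega(z)|\le K\}.$$

*Proof.* All constants below are uniform on this set. Write $Z=z_\omega$ and

$$\overline{W_\rho(\varepsilon)}\,r_\omega(z[\varepsilon])=b_\omega(z)+f(\varepsilon).$$

The functions $\overline{W_\rho}W_{\rho'}$, $\rho'\ne\rho$, form a basis for the functions of mean zero on $\mathbf S_N$. In particular, $f$ is bounded and has mean zero. Since $\sin\theta_{\omega,(\sigma,\rho')}>0$ for $\rho'\ne\rho$, there is a bounded vector $v\in E_\sigma$ with

$$v_\omega=0,\qquad\overline{W_\rho(\varepsilon)}\,r_\omega(v[\varepsilon])=-\overline{f(\varepsilon)}.$$

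By the maximum principle, it suffices to bound $B$ at the points $z'=z+\lambda(\bar Ze_\omega+v)$ with $|\lambda|=1$.

At such a point, $Z$ becomes $Z'=Z+\lambda\bar Z$, the function $f$ becomes $f-\lambda\bar f$, and $b_\omega$ is unchanged. The product $\overline{Z'}(f-\lambda\bar f)$ is purely imaginary, and $|Z'b_\omega|\le2K$. Consequently, at $(z'+\zeta e_{-\sigma,\rho})[\varepsilon]$, for every $\varepsilon$ and every $\zeta\in\mathbf C$,

$$\operatorname{Re}(q_\omega\bar r_\omega)\le a\operatorname{Re}(Z'\bar\zeta)+C(1+|\zeta|^2).$$

Put $\zeta_0=-aZ'/(2C)$ and $t=|\zeta_0|$. If $t\le2$, then $z'$ is bounded, and so is $B(z')$.

Otherwise, the subharmonic function $\zeta\mapsto B(z'+\zeta e_{-\sigma,\rho})$ vanishes for $|\zeta-\zeta_0|<\sqrt{t^2-1}$. It is $O(t^2)$ for $|\zeta-\zeta_0|=2t$. The three circles inequality gives

$$B(z')\le O(t^2)\log\frac t{\sqrt{t^2-1}}=O(1).\qquad\blacksquare$$

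*Proof of Proposition 6.* For any $z$, $\sigma$, and $\rho$, the curve

$$z(\lambda)=z+\frac{\lambda-1}a\,b_{-\sigma,\rho}(z)\,e_{\sigma,\rho}+\frac{1/\bar\lambda-1}a\,b_{\sigma,\rho}(z)\,e_{-\sigma,\rho},\qquad\lambda\in\mathbf C\setminus\{0\},$$

is holomorphic in a leaf. It multiplies $b_{-\sigma,\rho}$ by $\lambda$ and $b_{\sigma,\rho}$ by $1/\bar\lambda$.

Lemma 2 with $\omega=(\sigma,\rho)$ bounds $B(z(\lambda))$ for $|\lambda|\ge1$. With $\omega=(-\sigma,\rho)$, it gives a bound for $|\lambda|\le1$. A bounded subharmonic function on the punctured plane is constant, so $B(z(\lambda))=B(z)$.

Now let $z$ be small, with every $b_\omega(z)\ne0$. For each nonzero $g_{\sigma,\rho}$, choose $\lambda$ so that $z_{\sigma,\rho}$ increases by $g_{\sigma,\rho}$. Then $|\lambda|\ge1$, so $z_{-\sigma,\rho}$ changes by $O(|z|)$. By (11), these moves have different $\rho$ and do not affect one another.

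They end at $g+O(|z|)$, which belongs to $\widetilde{\mathcal N}$. Thus $B=0$ almost everywhere near the origin. The submean inequality over polydiscs and homogeneity give $B\equiv0$. ■

### 3.5. Proof of the Main Result

Suppose that every box $\alpha'$ in dimension $N+4$ with $|\alpha'|<\pi/4$ is stable. Exhaust $\widetilde{\mathcal N}$ by compact sets $K_l$.

Proposition 4 gives a coercive gauge vanishing at $z[\varepsilon]$ for all $z\in K_l$ and all $\varepsilon$. Remove the last $N$ coordinates by Proposition 2, and then apply Proposition 3. We obtain a nonzero, leafwise psh gauge $B_l$ on $E$ that vanishes on $K_l$. Normalize its maximum on the unit sphere to be $1$.

The space $E$ is the orthogonal sum of the four leaf directions, so $B_l$ is subharmonic on $E$. A locally uniformly bounded sequence of subharmonic functions has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [11, Section 3.2]. Call the limit $B$.

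The mean of $B_l$ over a unit ball centered at a maximizing point of the sphere is at least $1$. Hence $B\not\equiv0$. Radial mollifications of $B$ are locally uniform limits of those of $B_l$. They are therefore plurisubharmonic on leaves, and they decrease to $B$. It follows that $B$ is a leafwise psh gauge vanishing on $\widetilde{\mathcal N}$. This contradicts Proposition 6.

So some box $\alpha'$ with $|\alpha'|<\pi/4$ is unstable. Choose $\eta>0$ with $|\alpha'|<\pi/4-\eta$, and put $d=(\pi/4-\eta)/n$. For all large $n$, we can divide $n$ coordinates into $N+4$ groups of sizes at least $\alpha'_i/d$. By Lemma 1(ii), the box $(d,\dots,d)$ is unstable. ■

## 4. STABILITY BEYOND log 2

THEOREM 2. *There is an absolute constant $\eta'>0$ with the following property. If $n\ge3$ and $\|\lambda_m-\pi m\|_\infty\le\log(2+\eta')/n$ for all $m$, then*

$$\eta'^2\pi^{-n}\|F\|_2^2\le\sum_m|F(\lambda_m)|^2\le(2+\eta')^2\pi^{-n}\|F\|_2^2,\qquad F\in PW_n,$$

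*and the functions $e^{i\langle\lambda_m,\xi\rangle}$ form a Riesz basis of $L^2(Q)$.*

Write $\lambda_m=\pi m+da_m$ with $a_m\in Q$. Define

$$(Tf)_m=2^{-n/2}\int_Qf(\xi)e^{i\langle\lambda_m,\xi\rangle}d\xi,$$

and let $U:L^2(Q)\to\ell^2(\mathbf Z^n)$ be the unitary operator obtained when $d=0$. As in [3, 7, 9], we expand over multi-indices:

$$Tf=\sum_k\frac{d^{|k|}}{k!}\,a^k\,U\big((i\xi)^kf\big),\qquad\|T\|\le e^{nd}.$$

We shall bound $\operatorname{Re}\langle Tf,Uf\rangle$ from below. Since $TU^{-1}$ preserves real sequences, it is enough to treat $f$ for which $c=Uf$ is real and $\|c\|=1$. Then

$$\langle Tf,Uf\rangle=2-e^{nd}+\sum_{k\ne0}\frac{d^{|k|}}{k!}\Delta_k,\qquad\Delta_k=1+\big\langle a^kU((i\xi)^kf),c\big\rangle\ge0. \tag{12}$$

We identify a set of coordinates with its indicator multi-index.

LEMMA 3. *There is an absolute $\eta_0>0$ such that $\max_{\emptyset\ne S\subset J}\Delta_S\ge\eta_0$ for every set $J$ of three coordinates.*

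*Proof.* Take $J=\{1,2,3\}$, and call the maximum $\Delta$, so that $\Delta\le2$. All constants in this proof are absolute.

*Step 1: near equality.* Let $\varepsilon_j$ be the sequence of signs of $a_{m,j}$, with $\operatorname{sgn}0=1$. For $j\in J$, we have $1-\Delta\le\|a_jc\|\,\|\xi_jf\|$, and both factors are at most $1$. Hence

$$\|(\varepsilon_j-a_j)c\|^2\le2\Delta,\qquad\|(\operatorname{sgn}\xi_j-\xi_j)f\|^2\le2\Delta. \tag{13}$$

The unit vectors $H_S=U((i\operatorname{sgn}\xi)^Sf)$ therefore satisfy $\|\varepsilon^SH_S+c\|^2=O(\sqrt\Delta)$ for $\emptyset\ne S\subset J$.

Form a $\mathbf C^4$-valued sequence $Z$ with components $H_S-iH_{S\cup\{1\}}$, for $S=\emptyset,\{2\},\{3\},\{2,3\}$. Then $\|Z-Z^*\|^2=O(\sqrt\Delta)$, where

$$Z^*=c\,\big(1+i\varepsilon_1,\ -\varepsilon_2(1-i\varepsilon_1),\ -\varepsilon_3(1-i\varepsilon_1),\ -\varepsilon_2\varepsilon_3(1-i\varepsilon_1)\big).$$

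*Step 2: a separating function.* On $\mathbf C^4$, let

$$\Theta(z)=(z_0^2+z_1^2,\ z_0^2+z_2^2,\ z_0^2+z_3^2).$$

Choose a smooth cutoff $\chi$, depending only on $|\Theta(z)|/|z|^2$, that equals $1$ when this ratio is small and vanishes near $\{z_3=0\}\setminus\{0\}$. Put

$$\Psi(z)=\chi(z)\operatorname{Re}\frac{z_0z_1z_2}{z_3}+K|z|\,|\Theta(z)|^{1/2},\qquad\Psi(0)=0.$$

The second term is $Ke^\varphi$, with $\varphi=\log|z|+\frac12\log|\Theta|$, and is plurisubharmonic. It is strictly so where $\Theta\ne0$: the Levi form of $\log|z|$ is positive except in the radial direction, and $\partial\varphi$ is nonzero in that direction.

The first term is pluriharmonic near $\{\Theta=0\}\setminus\{0\}$. By compactness of the unit sphere, $\Psi$ is plurisubharmonic for large $K$, the origin being removable. It is also continuous, even, and homogeneous of degree two. In particular,

$$\Psi(z)\le\Psi(w)+\tfrac18|w|^2+C|z-w|^2. \tag{14}$$

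Direct substitution gives $\Theta(Z_m^*)=0$, $\Psi(Z^*_m)=-2c_m^2$, and $|Z_m^*|^2=8c_m^2$.

*Step 3: analyticity.* We have $Z=Uv$, where $v$ is supported in $\xi_1\ge0$ and $|v|\le4|f|$. For $m'\in\mathbf Z^{n-1}$, set

$$Z_{m'}(t)=2^{-n/2}\int_Qv(\xi)\,e^{i\pi(t(\xi_1-1)+\langle m',\xi'\rangle)}d\xi.$$

This function is bounded and of Hardy class $H^2$ in the lower half-plane. For $y>0$, subharmonicity gives

$$\pi y\,\Psi(Z_{m'}(-iy))\le\int\frac{y^2}{t^2+y^2}\,\Psi(Z_{m'}(t))\,dt.$$

Since $y|Z_{m'}(-iy)|^2\to0$ as $y\to\infty$, it follows that $\int\Psi(Z_{m'}(t))\,dt\ge0$.

Next, $Z_{m'}(m_1)=(-1)^{m_1}Z_m$. Parseval's identity and (13) give $\sum_{m'}\|Z_{m'}'\|_2^2=O(\Delta)$. Hence

$$\sum_m\int_{m_1}^{m_1+1}\big|Z_{m'}(t)-(-1)^{m_1}Z_m^*\big|^2dt=O(\sqrt\Delta).$$

Integrating (14) and summing, we obtain $0\le-2+1+O(\sqrt\Delta)$. ■

*Proof of Theorem 2.* Put $\eta'=\eta_0/600$ and $d=\log(2+\eta')/n$. Let $\bar\Delta_j$ be the mean of $\Delta_S$ over sets of size $j$. Averaging Lemma 3 over $J$ gives

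$$3\bar\Delta_1+3\bar\Delta_2+\bar\Delta_3\ge\eta_0.$$

For $j=1,2,3$, we have $\binom njd^j\ge(nd/j)^j>1/100$. The sum in (12) is therefore at least $\eta_0/300=2\eta'$. Thus

$$\operatorname{Re}\langle Tf,Uf\rangle\ge\eta'\|f\|^2$$

for all $f$. So $T$ is invertible, with $\|T^{-1}\|\le1/\eta'$ and $\|T\|\le2+\eta'$. Finally, $F(x)=2^{-n/2}\int_Qf(\xi)e^{i\langle x,\xi\rangle}d\xi$ has $\|F\|_2^2=\pi^n\|f\|_2^2$. ■

*Remark.* The sign pattern $H_S=-\varepsilon^Sc$, $S\ne\emptyset$, is that of the optimal measurement in the Pusey–Barrett–Rudolph exclusion problem [4, 17]. Lemma 3 shows that analyticity prevents the Hilbert transforms in three coordinate directions from approximating this pattern.

Theorems 1 and 2 together prove (2).

## 5. DISCUSSION

### 5.1. Quantitative Questions

We have not determined $\kappa_\infty$. The proof of Theorem 1 uses compactness and gives no value for $\eta$ or $n_0$. It also does not identify the first dimension in which $\kappa_n<\pi/(4n)$. The constant in Theorem 2 could be computed from an explicit choice of $\Psi$, but this argument would give a small value.

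### 5.2. Ridgelet Frames

Our results concern perturbations of the lattice at the critical density, which is the setting of [7, Lemma 3]. In high dimensions the radius in that lemma can be enlarged by a fixed factor, and that factor is less than $1.134$. This does not limit constructions of ridgelet frames that exploit oversampling by other means.

## APPENDIX

*Proof of Lemma 1.* (i) Clearly (4) implies stability. If (4) fails, choose unit vectors $F_l$ for which the sum in (4) is below $1/l$. By (3), there are finite sets $J_l\subset\mathbf Z^n$ outside which the sum of the maxima is below $1/l$. After translating the $F_l$ by vectors in $\pi\mathbf Z^n$, we may assume the $J_l$ are disjoint. For $m\in J_l$, let $\lambda_m$ minimize $|F_l|$ on $\pi m+R_\alpha$. Elsewhere put $\lambda_m=\pi m$. Then $\sum_m|F_l(\lambda_m)|^2<2/l$ for every $l$, so (1) fails.

(ii) Let $t_i=\sum_{j\in I_i}x_j$, and let $x'$ list all coordinates except one from each $I_i$. The change of variables $x\mapsto(t,x')$ is unimodular. Suppose $G\in PW_k$ has spectrum in a compact subset of the open cube. Then $F(x)=G(t)\phi(x')$ belongs to $PW_n$ for a nonzero $\phi$ with sufficiently small spectrum. In (4), choose each $\delta$ so that its group sums minimize $|G|$, and apply (3) to $\phi$. This proves (4) for $G$ and the grouped box, with a constant independent of $G$. Density and (3) extend it to $PW_k$. ■

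*Proof of Proposition 1.* Let $u$ be admissible. For $y\in\mathbf T^D$ and small $h>0$, put

$$F_y(x)=\phi(x)\sum_\sigma e^{i\langle\sigma,x\rangle}u_\sigma\Big(y-h\sum_jx_j\ell_j\Big).$$

The frequencies of the sum have coordinates $\sigma_j-h\langle k,\ell_j\rangle\in(-1,1)$. Thus $F_y\in PW_n$ if $\phi$ has sufficiently small spectrum, and we take $\|\phi\|_2=1$. The $u_\sigma$ have disjoint spectra, so $\int\|F_y\|_2^2\,dy=\int|u|^2$.

The factor $e^{i\pi\langle\sigma,m\rangle}$ does not depend on $\sigma$. Averaging (4) over $y$ and applying (3) to $\phi$, we get

$$\int|u|^2\le CC_\alpha\Big(\int\min_{\delta\in R_\alpha}|p_{u(y)}(\delta)|^2dy+O(h)\Big).$$

Let $h\to0$. ■

*Proof of Proposition 2.* For $0<b<1/2$, the function $((1+\zeta)/(1-\zeta))^b$ belongs to $H^2$ of the disc. Its boundary arguments are $\pm b\pi/2$, each on a set carrying half of its squared norm. That norm tends to infinity as $b\uparrow1/2$.

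Subtract $1$, approximate by polynomials, and normalize. We obtain trigonometric polynomials $w_l$ with positive frequencies and $\|w_l\|_2=1$ such that

$$\limsup_l\int G(w_l)\le\tfrac12\big(G(e^{i\pi/4})+G(e^{-i\pi/4})\big)$$

for every continuous gauge $G$ on $\mathbf C$. Approximation from above extends this to every gauge.

Let $u$ be admissible for the coarser decomposition. Multiply $u_\sigma(x)$ by $w_l(y)$ if $\sigma_n=1$, and by $\overline{w_l(y)}$ otherwise. The result has the same norm. It is admissible for the original decomposition, with vectors $(\ell_j,0)$ for $j<n$ and $(0,1)$ for $j=n$. Apply the coercivity of $M$, and let $l\to\infty$ using the reverse Fatou lemma. ■

*Proof of Proposition 3.* A *disc of type $\sigma$* is a map $g(t)=g_+(e^{it})+g_-(e^{-it})$, where $g_\pm$ are polynomials with values in $E_{\pm\sigma}$ and no constant term. Define

$$M_0=M,\qquad M_{l+1}(z)=\inf_g\int_{\mathbf T}M_l(z+g(t))\,dt,$$

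with the infimum over discs of all types. These gauges decrease to a gauge $B$. By monotone convergence, $B$ satisfies the submean inequality on every disc, so it is leafwise psh. It remains to show that each step preserves the constant of coercivity.

Let $u$ be admissible, and let $G>M_{l+1}$ be continuous. By upper semicontinuity and compactness, there are finitely many discs $g_i$, of types $\sigma^i$, and a measurable partition $(\Omega_i)$ of $\mathbf T^D$ such that

$$\int M_l(u(x)+g_i(t))\,dt<G(u(x)),\qquad x\in\Omega_i.$$

Choose trigonometric polynomials $\chi_i$ tending boundedly and almost everywhere to $1_{\Omega_i}$. The polynomial

$$\tilde u=u(x)+\sum_i\chi_i(x)g_i(t_i)$$

is admissible: extend $\ell_j$ by the entries $R\sigma_j^i$, with $R$ large. Also $\int|\tilde u|^2\ge\int|u|^2$.

Coercivity of $M_l$ and the reverse Fatou lemma now give $\int|u|^2\le C\int G(u)$. Let $G$ decrease to $M_{l+1}$, and finally let $l\to\infty$. ■
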